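# Analyzing Anchored Value Iteration with Reciprocal Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchored Value Iteration (Anc-VI) of Lee and Ryu reduces the Bellman error at a rate that remains $\mathcal O(1/k)$ as the discount factor $\gamma$ tends to $1$. For the Bellman optimality operator, the known proof expands the error in products of linear operators, obtained from greedy policies or from the Hahn–Banach theorem. In this paper, we give a short proof that uses no linearization. We show that the Bellman residual, divided by the anchor weight, lies between two ordinary value iterations with discount factor $1/\gamma$. The triangle inequality then gives the accelerated rates, with the original constants, on general state and action spaces. The same comparison covers the undiscounted, approximate, and Gauss–Seidel setups, and it shows that the constants are attained.

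## 1 Introduction

The classical $\mathcal O(\gamma^k)$ guarantee for Value Iteration (VI) says little when $\gamma$ is close to $1$. Lee and Ryu [7] showed that averaging each iterate with the starting point repairs this: the Bellman error of the resulting method, Anc-VI, decays like $1/k$ in that regime. Their main theorem establishes this for the nonlinear Bellman optimality operator.

The method takes one line to state, but its analysis [7, Appendix B] is long. At every step the nonlinear operator is bounded by a linear one, which is constructed separately for $V$ and $Q$, for finite and infinite action spaces, and for the upper and lower estimates. Four inductions then expand the residual in products of these linear operators, and the coefficients are summed.

**Contribution.** We prove the main theorem [7, Theorem 2], together with its policy evaluation counterpart [7, Theorem 1], from two lemmas of a few lines each. The first compares the residual with VI at discount factor $1/\gamma$. The second bounds the growth of that iteration. No policy is selected, no linear operator is constructed, and no expansion of the residual is needed. The complete proof consists of Fact 1 and Section 2. Sections 3–6 contain further consequences and examples.

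### 1.1 Notations and preliminaries

**Bellman operators.** Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with $0<\gamma\le1$. The state and action spaces may be infinite. The Bellman optimality operators are

$$
T^\star V(s)=\sup_{a}\Big\{r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V(s')\Big\},\qquad
T^\star Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\sup_{a'}Q(s',a').
$$

Writing $\inf$ for $\sup$ gives the anti-optimality operators $\hat T^\star$. Averaging over a policy $\pi$ instead gives the consistency operators $T^\pi$, which are affine. Throughout,

$$
(T,\hat T)=(T^\star,\hat T^\star)\qquad\text{or}\qquad (T,\hat T)=(T^\pi,T^\pi),
$$

and $U$ stands for either $V$ or $Q$. As in [7], the operators are assumed to map bounded measurable functions to bounded measurable functions. Inequalities are pointwise, and $\|\cdot\|$ is the supremum norm.

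Both $T$ and $\hat T$ are monotone, and adding a constant $c$ to the input adds $\gamma c$ to the output. Hence they are $\gamma$-Lipschitz. For $\gamma<1$, Banach's theorem gives unique fixed points $U^\star$ and $\hat U^\star$, with $T^mU\to U^\star$ and $\hat T^mU\to\hat U^\star$ for every $U$.

**Convex combinations.** We need only one further property. Its right half is the convexity of $T$.

**Fact 1.** *For all $U,Y$ and $0\le\beta\le1$,*

$$
\beta\,\hat TY\;\le\;T\big((1-\beta)U+\beta Y\big)-(1-\beta)TU\;\le\;\beta\,TY. \tag{1}
$$

*Proof.* Bounded functions $f,g$ on $\mathcal A$ satisfy $\inf g\le\sup(f+g)-\sup f\le\sup g$. For $V$, take $f=(1-\beta)(r+\gamma\mathbb EU)$ and $g=\beta(r+\gamma\mathbb EY)$ at a fixed state. For $Q$, take $f=(1-\beta)U(s',\cdot)$ and $g=\beta Y(s',\cdot)$, apply $\gamma\mathbb E_{s'}$, and add $\beta r$. For the affine operator $T^\pi$, both inequalities are equalities. ∎

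### 1.2 Prior works

**Anchored Value Iteration.** The method, its rates, and the use of $\hat T^\star$ are due to Lee and Ryu [7], and theirs is the only earlier proof of these rates that we know of. We retain two of its ingredients and reprove both: the inequality for suprema behind Fact 1, which occurs within their Lemmas 8 and 9, and the monotonicity of the iterates, which is their Lemma 5.

The proofs differ in the choice of a comparison point. Lee and Ryu compare $TU^k-(1-\beta_k)TU^{k-1}$ with $\beta_kTY$ at $Y=U^\star$. This leaves a remainder $U^k-(1-\beta_k)U^{k-1}-\beta_kY$, which their linear operators must carry through the induction. We choose $Y$ so that the remainder is zero.

**Fixed-point iterations.** Anc-VI is a Halpern iteration [4] with the weights found by Park and Ryu [8] for Hilbert spaces. For affine nonexpansive maps, its residual telescopes as in the mean ergodic theorem, giving a $2/(k+1)$ rate; see Contreras and Cominetti [2]. Lemma 1 below is a nonlinear, discounted version of that identity.

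Short analyses of Halpern iteration in general normed spaces go back to Sabach and Shtern [9]. Zurek and Chen [10] and Bravo, Cominetti, and Lee [1] obtain order-optimal rates for all contractions, and anchoring has also been applied to average-reward MDPs [5, 6]. These rates concern other weights and have other constants. The Lipschitz property alone cannot give the rate of Anc-VI: at $\gamma=1$, its weights have worst-case residual of order $(\log k)/k$ over nonexpansive maps [1, Section 1.1].

## 2 Anchored Value Iteration

Starting from $U^0$, the method computes

$$
U^k=\beta_kU^0+(1-\beta_k)TU^{k-1},\qquad \beta_k=\Big(\sum_{i=0}^k\gamma^{-2i}\Big)^{-1}. \tag{Anc-VI}
$$

The weights decrease from $\beta_0=1$. Since $\beta_k^{-1}=1+\gamma^{-2}\beta_{k-1}^{-1}$, they satisfy

$$
(1-\beta_k)\beta_{k-1}=\gamma^{-2}\beta_k. \tag{2}
$$

### 2.1 Accelerated rates for Bellman consistency and optimality operators

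**Theorem 1** (Lee and Ryu [7, Theorems 1 and 2]). *Let $0<\gamma<1$ and $k\ge0$, and write*

$$
c_k=\gamma^{-k}\beta_k=\frac{\gamma^{-1}-\gamma}{\gamma^{-(k+1)}-\gamma^{k+1}}.
$$

*The iterates of Anc-VI satisfy the following bounds.*

*(a) For every $U^0$,*

$$
\|TU^k-U^k\|\le c_k\,(1+2\gamma-\gamma^{k+1})\max\big\{\|U^0-U^\star\|,\|U^0-\hat U^\star\|\big\}.
$$

*(b) If $U^0\le TU^0$,*

$$
\|TU^k-U^k\|\le c_k\,(1+\gamma-\gamma^{k+1})\,\|U^0-U^\star\|.
$$

*(c) If $U^0\ge TU^0$,*

$$
\|TU^k-U^k\|\le c_k\,(1+\gamma-\gamma^{k+1})\,\|U^0-\hat U^\star\|.
$$

For the consistency operator, $U^\star=\hat U^\star$ is the value function of $\pi$, so that case needs no separate treatment.

### 2.2 Proof by reciprocal discounting

We may assume $U^0=0$. Indeed, replace $T$ by $U\mapsto T(U+U^0)-U^0$, and likewise $\hat T$. This translates the iterates and fixed points by $-U^0$ and leaves the residuals unchanged. It also preserves monotonicity, the Lipschitz constant, and (1). Define

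$$
W^k=\frac{TU^k-U^k}{\beta_k},\qquad RZ=T(\gamma^{-2}Z),\qquad \hat RZ=\hat T(\gamma^{-2}Z),
$$

so that $W^0=T0$. Scaling the input of a Bellman operator by $\gamma^{-2}$ changes its discount factor from $\gamma$ to $1/\gamma$. The first lemma therefore places $W^k$ between two value iterations with the reciprocal discount factor.

**Lemma 1** (Comparison). *For all $k\ge0$, we have $\hat R^kW^0\le W^k\le R^kW^0$.*

*Proof.* For $k\ge1$, the definition of $W^{k-1}$ and (2) give

$$
U^k=(1-\beta_k)TU^{k-1}=(1-\beta_k)U^{k-1}+\beta_k\,\gamma^{-2}W^{k-1}.
$$

Apply (1) with $\beta=\beta_k$, $U=U^{k-1}$, and $Y=\gamma^{-2}W^{k-1}$. Its middle term is $TU^k-U^k=\beta_kW^k$, so

$$
\hat RW^{k-1}\le W^k\le RW^{k-1}.
$$

Since $R$ and $\hat R$ are monotone, the claim follows by induction. ∎

**Lemma 2** (Growth). *For all $Z$ and $k\ge 0$,*

$$
\beta_k\|R^kZ\|\le c_k\Big(\|Z-U^\star\|+(1+\gamma-\gamma^{k+1})\|U^\star\|\Big).
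$$

*The same holds for $\hat R$ and $\hat U^\star$.*

*Proof.* Let $D=\|U^\star\|$. Since $T$ is $\gamma$-Lipschitz and fixes $U^\star$,

$$
\|RZ-U^\star\|\le\gamma\|\gamma^{-2}Z-U^\star\|\le\gamma^{-1}\|Z-U^\star\|+(\gamma^{-1}-\gamma)D.
$$

Adding $(1+\gamma)D$ to both sides shows that one application of $R$ multiplies $\|Z-U^\star\|+(1+\gamma)D$ by at most $\gamma^{-1}$. Hence

$$
\|R^kZ\|+\gamma D\le\|R^kZ-U^\star\|+(1+\gamma)D\le\gamma^{-k}\big(\|Z-U^\star\|+(1+\gamma)D\big).
$$

Subtract $\gamma D$ and multiply by $\beta_k$. The argument applies verbatim to $\hat T$. ∎

*Proof of Theorem 1.* Recall that $A\le W\le B$ implies $\|W\|\le\max\{\|A\|,\|B\|\}$.

(a) Since $\hat T0\le T0=W^0$, Lemma 1 gives

$$
\hat R^k(\hat T0)\le W^k\le R^k(T0).
$$

Apply Lemma 2 to both ends, using $\|T0-U^\star\|\le\gamma\|U^\star\|$ and $\|\hat T0-\hat U^\star\|\le\gamma\|\hat U^\star\|$.

(b) Let $T0\ge0$, so that $W^0\ge0$ and $0=U^0\le U^1$. If $0\le U^{k-1}\le U^k$, then $0\le TU^{k-1}\le TU^k$, and $1-\beta_k\le1-\beta_{k+1}\le1$ gives $U^k\le U^{k+1}\le TU^k$. By induction, $W^k\ge0$ for all $k$. Moreover, $T^m0$ increases to $U^\star$, so $W^0\le U^\star$. By Lemma 1,

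$$
0\le W^k\le R^kU^\star.
$$

Apply Lemma 2 with $Z=U^\star$.

(c) Let $T0\le0$. The induction in (b), with the inequalities between functions reversed, gives $W^k\le0$. Since $\hat T0\le T0\le0$, the sequence $\hat T^m0$ decreases to $\hat U^\star$, so $\hat U^\star\le W^0$. By Lemma 1,

$$
\hat R^k\hat U^\star\le W^k\le0.
$$

Apply Lemma 2 with $Z=\hat U^\star$. ∎

## 3 Convergence when $\gamma=1$

Lemma 1 uses neither contractivity nor a fixed point. When $\gamma=1$, we have $R=T$ and $\beta_k=1/(k+1)$, so the lemma compares Anc-VI with standard VI itself. This recovers [7, Theorems 3 and 4].

**Theorem 2.** *Let $\gamma=1$. Then*

$$
\frac{\hat T^{k+1}U^0-U^0}{k+1}\le TU^k-U^k\le\frac{T^{k+1}U^0-U^0}{k+1}.
$$

*Suppose also that $U^0\le TU^0$ and that $T$ has a fixed point. Then $\|TU^k-U^k\|\le\|U^0-U^\star\|/(k+1)$ for every fixed point $U^\star\ge U^0$, and $U^k$ increases pointwise to a fixed point.*

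*Proof.* Take $U^0=0$. The display follows from Lemma 1 and $\hat T0\le T0$. The induction in the proof of Theorem 1(b) gives $U^k\le U^{k+1}\le TU^k$. For a fixed point $U^\star\ge0$, it follows that $0\le W^k\le T^{k+1}0\le U^\star$, which is the rate.

Such a fixed point exists, because adding a constant to a fixed point gives another. Since $U^k\le T^k0\le U^\star$, the iterates increase to a bounded limit $U^\infty$. Expectations and suprema both commute with bounded increasing limits. Thus $TU^\infty-U^\infty=\lim_k(TU^k-U^k)=0$ pointwise. ∎

## 4 Tightness of the rates

Theorem 1 has two features that might appear to come from its proof: the particular constants, and the presence of $\hat U^\star$. Two examples, verified in Appendix A, show that both belong to the method. Write $H_n=\sum_{j=1}^n1/j$.

**Theorem 3.** *Let $k\ge0$ and $U^0=0$.*

*(i) For every $0<\gamma<1$, each bound of Theorem 1 is attained by an MDP with $k+2$ states, one action, and $\|U^\star\|=1$.*

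*(ii) There is an MDP with $k+2$ states and two actions such that $U^0\ge T^\star U^0$ and $\|U^\star\|=1$ for all $0<\gamma<1$, while*

$$
\lim_{\gamma\uparrow1}\|T^\star U^k-U^k\|=\frac{H_{k+1}}{k+1}.
$$

As $\gamma\uparrow1$, the coefficients in Theorem 1(a) and (c) tend to $2/(k+1)$ and $1/(k+1)$. Hence $\hat U^\star$ cannot be replaced by $U^\star$ in either bound, even at the cost of a universal constant factor.

## 5 Approximate Anchored Value Iteration

With evaluation errors $\epsilon^0,\epsilon^1,\dots$, the iteration becomes

$$
U^k=\beta_kU^0+(1-\beta_k)\big(TU^{k-1}+\epsilon^{k-1}\big). \tag{Apx-Anc-VI}
$$

**Theorem 4** ([7, Theorem 6]). *Let $0<\gamma<1$ and $k\ge1$. Parts (a) and (c) of Theorem 1 hold for Apx-Anc-VI after adding to their right-hand sides the term*

$$
\frac{1+\gamma}{1+\gamma^{k+1}}\,\frac{1-\gamma^k}{1-\gamma}\,\max_{0\le i<k}\|\epsilon^i\|.
$$

The errors only widen the interval in Lemma 1 by a constant, which Appendix B computes.

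## 6 Gauss–Seidel Anchored Value Iteration

Partition the domain of $U$ into measurable blocks $B_1,\dots,B_n$. Let $T_jU$ equal $TU$ on $B_j$ and $U$ elsewhere, and set $T_{GS}=T_n\cdots T_1$. Define $\hat T_j$ and $\hat T_{GS}$ in the same way.

**Theorem 5.** *Theorem 1 remains true, with the same $U^\star$ and $\hat U^\star$, when $T_{GS}$ replaces $T$ in both the iteration and the statement.*

*Proof.* Section 2 uses only that $T$ and $\hat T$ are monotone $\gamma$-contractions satisfying (1), which includes $\hat T\le T$ as the case $\beta=1$. We check these properties for the new pair.

Each $T_j$ is monotone, is nonexpansive, and fixes $U^\star$. On $B_j$, we have $T_{GS}U=T(T_{j-1}\cdots T_1U)$. So $T_{GS}$ is a monotone $\gamma$-contraction fixing $U^\star$, and likewise $\hat T_{GS}$ is one fixing $\hat U^\star$.

Each pair $(T_j,\hat T_j)$ satisfies (1). If $(F,\hat F)$ and $(G,\hat G)$ satisfy (1) and $G$ is monotone, then

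$$
GF\big((1-\beta)U+\beta Y\big)\ge G\big((1-\beta)FU+\beta\hat FY\big)\ge(1-\beta)GFU+\beta\hat G\hat FY.
$$

Removing the hats and reversing the inequalities gives the other half. Thus (1) passes to compositions. ∎

For finite MDPs with singleton blocks, this is [7, Theorem 7]. Theorem 5 also allows infinite action spaces, which the Hahn–Banach argument does not reach [7, Section 6].

## 7 Conclusion

The accelerated rates of Anc-VI follow from a single comparison: the normalized Bellman residual lies between the anti-optimal and optimal value iterations with discount factor $1/\gamma$. Since the argument needs only monotonicity, contractivity, and (1), one proof serves for $V$ and $Q$, for evaluation and control, and for finite and infinite spaces. It would be interesting to find a similar comparison for sampled Bellman updates that exploits cancellation among the errors.

## A Omitted proofs in Section 4

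*Proof of Theorem 3(i).* We use a deterministic chain, as do the lower bounds of [3, 7]. The states are $0,\dots,k+1$. Each state $j\le k$ moves to $j+1$, and state $k+1$ is absorbing. For $\theta\in\{0,1\}$, set

$$
r(j)=1-\gamma\quad(j<k),\qquad r(k)=1+\theta\gamma,\qquad r(k+1)=-\theta(1-\gamma).
$$

Then $U^\star=\hat U^\star=(1,\dots,1,-\theta)$. Since $R=\hat R$, Lemma 1 gives $W^k=R^{k+1}0$, and so

$$
\beta_kW^k(0)=\beta_k\sum_{j=0}^k\gamma^{-j}r(j)=c_k\big(1+\gamma+\theta\gamma-\gamma^{k+1}\big).
$$

The choice $\theta=1$ attains (a). The choice $\theta=0$ has $r\ge0$ and attains (b). Negating its rewards attains (c). ∎

*Proof of Theorem 3(ii).* The states are $0,\dots,k+1$, and state $0$ is absorbing with reward $0$. From $j\ge1$, one action moves to $0$ with reward $-1$, and the other moves to $j-1$ with reward $-1/j$. Let $T=T^\star$ act on $V$-functions. For every $\gamma<1$, we have $T0\le0$, $-1\le U^\star\le0$, and $U^\star(1)=-1$.

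The $k$th residual is continuous in $\gamma$, so it suffices to compute it at $\gamma=1$. All iterates vanish at state $0$, and for $j\ge1$,

$$
TU^i(j)=\max\{-1,\;U^i(j-1)-1/j\}.
$$

We claim that for $0\le i\le k$,

$$
TU^i(i+1)=-1,\qquad U^i(i+1)=-1+\frac{H_{i+1}}{i+1}.
$$

This holds for $i=0$. If it holds for $i-1$, then $U^i(i)=-i/(i+1)$, which gives the first identity. Since $H_i/i\ge1/(i+1)$, we also have

$$
U^i(i+1)=\frac{i}{i+1}\Big(-1+\frac{H_i}{i}-\frac1{i+1}\Big)=-1+\frac{H_{i+1}}{i+1}.
$$

Thus the $k$th residual equals $-H_{k+1}/(k+1)$ at state $k+1$. Every trajectory has total reward in $[-H_{k+1},0]$, so by Theorem 2 no entry of the residual is larger in absolute value. ∎

## B Omitted proofs in Section 5

*Proof of Theorem 4.* Take $U^0=0$, define $W^i$, $R$, and $\hat R$ as in Section 2.2, and let $\eta^i=(\beta_i^{-1}-1)\epsilon^{i-1}$. Then

$$
U^i=(1-\beta_i)U^{i-1}+\beta_i\big(\gamma^{-2}W^{i-1}+\eta^i\big).
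$$

For this convex combination, the middle term of (1) is $\beta_i(W^i+\eta^i)$. Since $T$ and $\hat T$ are $\gamma$-Lipschitz,

$$
\hat RW^{i-1}-(1+\gamma)\|\eta^i\|\le W^i\le RW^{i-1}+(1+\gamma)\|\eta^i\|.
$$

The operators $R$ and $\hat R$ are monotone and $\gamma^{-1}$-Lipschitz, so induction gives

$$
\hat R^kW^0-\delta_k\le W^k\le R^kW^0+\delta_k,\qquad \delta_k=(1+\gamma)\sum_{i=1}^k\gamma^{i-k}\|\eta^i\|.
$$

Part (a) now follows from Lemma 2 as before, with the additional term $\beta_k\delta_k$. In case (c), $R0=T0\le0$ implies $R^kW^0=R^{k+1}0\le0$. Therefore $\hat R^k\hat U^\star-\delta_k\le W^k\le\delta_k$, and Lemma 2 gives (c) with the same additional term.

Finally, let $\bar\epsilon=\max_{0\le i<k}\|\epsilon^i\|$. The identity $\beta_k(\beta_i^{-1}-1)=\gamma^{2(k-i)}(1-\gamma^{2i})/(1-\gamma^{2k+2})$ gives

$$
\beta_k\delta_k\le\frac{(1+\gamma)\,\bar\epsilon}{1-\gamma^{2k+2}}\sum_{i=1}^k\big(\gamma^{k-i}-\gamma^{k+i}\big)=\frac{1+\gamma}{1+\gamma^{k+1}}\,\frac{1-\gamma^k}{1-\gamma}\,\bar\epsilon,
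$$

which is the stated term. ∎
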